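\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\SCIG}{\operatorname{SCI}_{\mathrm G}}
\newcommand{\sigp}{\sigma_{\mathrm p}}
\newcommand{\sigap}{\sigma_{\mathrm{ap}}}
\newcommand{\ev}{\operatorname{ev}}
\DeclareMathOperator*{\Alt}{Alt}

\title[Koopman Calibration Families: A Diagonal Proof]{Point-Spectral Koopman Calibration Families: A Short Diagonal Proof Of Their Exact SCI Heights}
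\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sorg constructed measure-preserving homeomorphisms of the Cantor space on which a question with $m$ alternating quantifiers about labelled $L^\infty$ Koopman eigenvalues has raw type-$G$ Solvability Complexity Index (SCI) exactly $m$, given exact point evaluations of the map. The tagged union of these problems has infinite SCI. We give a short, self-contained proof for the same maps, questions and oracle.

First, we read off the point spectrum from the periods of the map. Second, we prove the lower bound by a one-line recursion, which produces an input on which a given tower of height $m-1$ is wrong. The proof uses neither the known height of a source problem nor the strictness of the Borel hierarchy.
\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Solvability Complexity Index; Koopman operators; point spectrum; Cantor dynamics; diagonalization
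\end{center}

\tableofcontents

\section{Introduction}

Some spectral quantities can be recovered from finitely many measurements at a time only by passing to several limits in succession. The least number of limits that suffices is the Solvability Complexity Index (SCI) of the problem \cite{Han11,BCHNS15}. In the raw type-$G$ model the measurements may be processed in any way, so a lower bound reflects only a lack of information.

For the Koopman operator $\K_Ff=f\circ F$, the natural measurements are values of the map $F$. Sorg \cite[Thms.~6.13 and~6.15]{Sor26a} showed that eigenvalue questions with this oracle occur at every height. For explicit decision problems $\Pc_m$ on a family of measure-preserving Cantor homeomorphisms, and for their tagged union $\Pc_\infty$,
\[
 \SCIG(\Pc_m)=m,\qquad \SCIG(\Pc_\infty)=\infty .
\]
We regard this calibration theorem as the main theorem of \cite{Sor26a}, and we reprove it in full.

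The original proof computes the point spectrum through an $\ell^\infty$-product decomposition and a resolvent formula for cycles. It then transports towers to a problem about binary matrices, whose height is quoted from \cite{Sor26b}. The difficulty lies in that quoted result. The established method for such lower bounds at arbitrary height is due to Colbrook \cite[Sec.~5]{Col19}, who identified the SCI hierarchy with the Baire hierarchy for a class of array problems. It draws on three facts from descriptive set theory \cite[Secs.~22--24]{Kec95}: the comparison of Baire and Borel classes, the completeness of alternating-quantifier sets under continuous reductions, and the strictness of the Borel hierarchy, which is usually proved by constructing universal sets.

Our proof consists of three elementary lemmas and quotes no result. (i) \textbf{Decoding by periods:} an eigenfunction is nonzero on some block, and the map is periodic there. This replaces the product decomposition and the resolvent formula (Lemma~\ref{lem:decode}). (ii) \textbf{A direct adversary:} we rewrite $m-1$ limits as $m$ alternating maxima and minima (Lemma~\ref{lem:limits}). We then choose the input bit by bit so that it reproduces the value of this expression at that same input (Lemma~\ref{lem:diagonal}). No Borel classes, reductions or universal sets are needed. Independently of this, Section~\ref{sec:instability} shortens the proof of the instability theorem \cite[Thm.~4.11]{Sor26a}.

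The maps, labels and marker points below are Sorg's, and both steps of (ii) have classical antecedents. Lemma~\ref{lem:limits} is the quantifier count behind the easy half of the Lebesgue--Hausdorff theorem on Baire classes. The use of a fixed point to determine the exact class of a Borel set goes back to Sikorski \cite{Sik58}, who worked in the Hilbert cube; see also \cite{EHS66}. The recursion in Lemma~\ref{lem:diagonal} is an instance of a familiar principle of Wadge theory: a contraction of sequence space has a fixed point, so it cannot reduce a set to its complement (see \cite{MR14} for reducibility by contractions). Our contribution is to run such a recursion directly on the bits of the Koopman input, where it takes the place of the imported theory.

\section{Koopman Framework And Spectral Decoding}

Throughout, $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. For an array $(a_n)_{n\in\N^m}$ of zeros and ones, write
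\[
 \Alt_{n\in\N^m}a_n:=\max_{n_1}\,\min_{n_2}\,\max_{n_3}\cdots\,a_{n_1,\dots,n_m}.
\]
This is the truth value of $\exists n_1\forall n_2\exists n_3\cdots[a_n=1]$.

\begin{definition}[General algorithms and raw type-$G$ height]
Let $\Xi:\Omega\to\{0,1\}$, and let $\Lambda$ be a set of functions on $\Omega$, called queries. A \textit{general algorithm} is a map $\Gamma:\Omega\to\{0,1\}$ together with finite nonempty sets $\Lambda_\Gamma(F)\subseteq\Lambda$, $F\in\Omega$, subject to one condition. If $F'$ and $F$ give the same answers to all queries in $\Lambda_\Gamma(F)$, then $\Gamma(F')=\Gamma(F)$ and $\Lambda_\Gamma(F')=\Lambda_\Gamma(F)$.

A \textit{tower of height $k$} for $\Xi$ is a family of general algorithms with
\[
 \Xi(F)=\lim_{M_1\to\infty}\cdots\lim_{M_k\to\infty}\Gamma_{M_1,\dots,M_k}(F)\qquad(F\in\Omega),
\]
where all the limits exist. For $k=0$ this means that $\Xi$ is a general algorithm. The least height of a tower is denoted by $\SCIG$, with value $\infty$ if there is no tower.
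\end{definition}

\begin{definition}[The prime-cycle family]
Give $\X=2^\N$ the metric $d(x,y)=2^{-\min\{r:x_r\ne y_r\}}$ and the fair Bernoulli measure $\mu$. It is the disjoint union of the point $x_\infty=111\cdots$ and the cylinders $\Y_j=[1^{j-1}0]$, $j\in\N$.

Fix distinct odd primes $q_j$ and put $\lambda_j=e^{2\pi i/q_j}$. For each $j$, fix distinct words $\alpha_{j,r}$, $r\in\mathbb Z/q_j\mathbb Z$, of a common length $N_j$, all extending $1^{j-1}0$. Put $\xi_j=\alpha_{j,0}000\cdots$.

For $b\in\B:=\{0,1\}^\N$, define $F_b:\X\to\X$ by
\[
 F_b(\alpha_{j,r}\,y):=\alpha_{j,r+b_j}\,y\qquad(j\in\N,\ r\in\mathbb Z/q_j\mathbb Z,\ y\in2^\N),
\]
with all other points fixed. The operator $\K_{F_b}$ acts on $L^\infty(\X,\mu)$.
\end{definition}

\begin{definition}[The calibration problems]
For each $m\in\N$, fix a bijection $\langle\cdot\rangle:\N^m\to\N$. For $m=0$, let $\langle\cdot\rangle$ select any one index. The problem $\Pc_m$ has inputs $F_b$, $b\in\B$, and asks for the truth value $\Theta_m(F_b)$ of
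\[
 \exists n_1\,\forall n_2\,\exists n_3\cdots\ \bigl[\lambda_{\langle n_1,\dots,n_m\rangle}\in\sigp(\K_{F_b})\bigr].
\]
Its queries are $\ev_x(F)=F(x)$, $x\in\X$, with the answers coded injectively as complex numbers.

The problem $\Pc_\infty$ has inputs $(m,F_b)$ with $m\in\N$, and asks for $\Theta_m(F_b)$. It has one additional query, which returns $m$.
\end{definition}

These are the problems of \cite[Sec.~6]{Sor26a}. In the matrix notation used there, $b_j=A(\eta(j))$ and $\langle\cdot\rangle=\eta^{-1}\circ\beta_m$. That paper includes $m=0$ in its theorem but defines $\Theta_m$ only for $m\ge1$; we have read the case $m=0$ as an empty quantifier prefix.

\begin{lemma}[Decoding by periods]\label{lem:decode}
Each $F_b$ is a measure-preserving homeomorphism, and
\[
 \sigp(\K_{F_b})=\{1\}\cup\bigcup_{j:\,b_j=1}\{\lambda:\lambda^{q_j}=1\}.
\]
In particular,
\begin{equation}\label{eq:theta}
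 \Theta_m(F_b)=\theta_m(b):=\Alt_{n\in\N^m}b_{\langle n\rangle}.
\end{equation}
\end{lemma}

\begin{proof}
On the clopen set $\Y_j$, the map $F_b$ permutes the prefixes of length $N_j$ and keeps the tails, so it is a measure-preserving homeomorphism of $\Y_j$. Both $F_b$ and its inverse preserve the distance to $x_\infty$, so they are continuous there too.

Suppose $f\circ F_b=\lambda f$ with $f\neq0$. Since $\mu(\{x_\infty\})=0$, the function $f$ is nonzero in $L^\infty(\Y_j)$ for some $j$. Put $L=q_j$ if $b_j=1$, and $L=1$ otherwise. On $\Y_j$ we have $F_b^L=\mathrm{id}$, so $f=\lambda^Lf$ almost everywhere on $\Y_j$. Hence $\lambda^L=1$.

Conversely, constants have eigenvalue $1$. If $b_j=1$ and $\lambda^{q_j}=1$, then $\sum_r\lambda^r\mathbf 1_{[\alpha_{j,r}]}$ has eigenvalue $\lambda$. Since the $q_j$ are distinct primes, $\lambda_j$ is an eigenvalue exactly when $b_j=1$, which gives \eqref{eq:theta}.
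\end{proof}

\section{Iterated Limits And The Diagonal Input}

For $b\in\B$ and $j\in\N$, put
\[
 [b]_j:=\{c\in\B: c_i=b_i\text{ for all }i<j\}.
\]
A function $h:\B\to\{0,1\}$ is continuous exactly when, for each $b$, it is constant on $[b]_j$ for all large $j$. Let $\Hc_0$ be the set of these functions, and let $\Hc_{k+1}$ be the set of pointwise limits of sequences in $\Hc_k$. Then $\Hc_k\subseteq\Hc_{k+1}$, and each $\Hc_k$ is closed under $g\mapsto1-g$.

\begin{lemma}[From limits to alternations]\label{lem:limits}
Let $m\in\N$ and $g\in\Hc_{m-1}$. There are $h_n\in\Hc_0$, $n\in\N^m$, with $g=\Alt_{n\in\N^m}h_n$ pointwise.
\end{lemma}

\begin{proof}
For $m=1$, take $h_n=g$. Assume the claim for $m$, and let $g=\lim_rg_r$ with $g_r\in\Hc_{m-1}$. Apply the claim to $1-g_r$ and subtract from $1$. This exchanges maxima and minima, so
\[
 g_r=\min_s\,\max_{n_3}\cdots\,h^r_{s,n_3,\dots,n_{m+1}}
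\]
with continuous functions on the right. (For $m=1$, the only index is $s$.) Therefore
\[
 g=\max_{n_1}\,\min_{r\ge n_1}g_r
  =\max_{n_1}\ \min_{r\ge n_1,\ s\in\N}\ \max_{n_3}\cdots\,h^r_{s,n_3,\dots,n_{m+1}}.
\]
For each $n_1$, enumerate the pairs $(r,s)$ with $r\ge n_1$ by a single index $n_2\in\N$. This is the claim for $m+1$.
\end{proof}

An adversary defeats a general algorithm for the question ``does the sequence contain a $1$?'' by showing zeros, and writing a $1$ only once the algorithm is committed to the answer ``no''. The next lemma follows this strategy in all rows of an array at once.

\begin{lemma}[The diagonal input]\label{lem:diagonal}
Let $m\in\N$ and $h_n\in\Hc_0$ for $n\in\N^m$. There is $b\in\B$ with
\[
 \theta_m(b)=\Alt_{n\in\N^m}h_n(b).
\]
\end{lemma}

\begin{proof}
Let $e=1$ if the innermost operation of $\Alt$ is a maximum, and $e=0$ if it is a minimum. In both cases, that operation returns $e$ exactly when one of its arguments equals $e$.

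Define $b_1,b_2,\dots$ in turn. Writing $j=\langle u,t\rangle$ with $u\in\N^{m-1}$ and $t\in\N$, set
\[
 b_j=e\quad:\Longleftrightarrow\quad\text{for some $s\in\N$, the function $h_{u,s}$ is identically $e$ on $[b]_j$.}
\]
This is a valid recursion, because $[b]_j$ depends only on $b_1,\dots,b_{j-1}$. For every $u$,
\[
 \exists t\ \bigl[b_{\langle u,t\rangle}=e\bigr]\quad\Longleftrightarrow\quad\exists s\ \bigl[h_{u,s}(b)=e\bigr].
\]
Indeed, the forward implication holds because $b\in[b]_j$. Conversely, if $h_{u,s}(b)=e$, then by continuity $h_{u,s}$ is identically $e$ on $[b]_j$ for all large $j$. Some such $j$ has the form $\langle u,t\rangle$, since there are infinitely many numbers of that form, and then $b_j=e$.

So, for every $u$, the innermost operation gives the same value on the arrays $(b_{\langle n\rangle})$ and $(h_n(b))$. Applying the other $m-1$ operations proves the lemma.
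\end{proof}

\section{Exact Heights Of The Calibration Problems}

\begin{theorem}[Calibration theorem]\label{thm:main}
For every $m\in\N_0$ one has $\SCIG(\Pc_m)=m$. Moreover, $\SCIG(\Pc_\infty)=\infty$.
\end{theorem}

\begin{proof}
\textbf{Step 1: $m$ limits suffice.}
We have $b_j=1$ exactly when $F_b(\xi_j)\ne\xi_j$, so one query reveals $b_j$. By \eqref{eq:theta}, this settles $m=0$. For $m\ge1$, it shows that
\[
 \Gamma_{M_1,\dots,M_m}(F_b):=\max_{n_1\le M_1}\,\min_{n_2\le M_2}\cdots\,b_{\langle n_1,\dots,n_m\rangle}
\]
is a general algorithm with a fixed query set. A truncated maximum or minimum of a binary sequence equals the full one once the cutoff is large. For fixed $M_1,\dots,M_{m-1}$ there are only finitely many innermost maxima or minima, so letting $M_m\to\infty$ removes the last cutoff. The limits in $M_{m-1},\dots,M_1$ remove the others in the same way. The result is $\theta_m(b)=\Theta_m(F_b)$.

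\textbf{Step 2: fewer limits do not suffice.}
Let $\Gamma$ be a general algorithm and $b\in\B$. The finitely many points queried on input $F_b$ lie in $\{x_\infty\}\cup\bigcup_{i<j}\Y_i$ for some $j$. For $c\in[b]_j$, the maps $F_c$ and $F_b$ agree on this set, so $\Gamma(F_c)=\Gamma(F_b)$. Thus $b\mapsto\Gamma(F_b)$ belongs to $\Hc_0$.

A tower of height less than $m$ would therefore give $\theta_m\in\Hc_{m-1}$. Apply Lemma~\ref{lem:limits} to $g=1-\theta_m$, and then Lemma~\ref{lem:diagonal} to the resulting functions $h_n$. We obtain $b\in\B$ with
\[
 \theta_m(b)=\Alt_{n\in\N^m}h_n(b)=1-\theta_m(b),
\]
which is impossible.

\textbf{Step 3: the tagged union.}
Suppose $\Pc_\infty$ has a tower of height $k$, and restrict it to inputs with tag $k+1$. The tag query is now constant, so it can be replaced by the constant query $\ev_{x_\infty}$. This gives a tower of height $k$ for $\Pc_{k+1}$, contrary to Step~2.
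\end{proof}

\begin{remark}[The matrix source problem]
Up to relabelling coordinates, the Cantor-matrix problem used in \cite{Sor26a} asks for $\theta_m(b)$ from queries to the bits of $b$. Each bit is determined by one value of $F_b$, each value of $F_b$ is determined by at most one bit, and the targets agree by \eqref{eq:theta}. This is the finite-query equivalence of \cite[Prop.~6.12]{Sor26a}. Steps~1 and~2 apply equally to bit queries, so they also prove that the matrix problem has height $m$, which is the result quoted there from \cite{Sor26b}.
\end{remark}

\section{$L^\infty$ Approximate Point Spectrum: Instability By Translation}\label{sec:instability}

This section is not used above. The proof of the following theorem in \cite{Sor26a} glues a $2$-adic translation into a small cylinder and applies a block formula for the lower norm. Using the same eigenfunctions for a small translation of the whole space avoids both steps.

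\begin{theorem}[$C^0$-instability]
There are measure-preserving homeomorphisms $T_n$ of $(\X,\mu)$, converging uniformly to the identity, such that on $L^\infty(\X,\mu)$ the set $\sigap(\K_{T_n})$ is the unit circle $\T$. Its Hausdorff distance from $\sigap(\K_{\mathrm{id}})=\{1\}$ is $2$.
\end{theorem}

\begin{proof}
Identify $x\in\X$ with the $2$-adic integer $\sum_rx_r2^{r-1}$, and put $T_n(x)=x+2^n$. This bijection permutes the cylinders of each length and keeps the first $n$ digits. So it is a measure-preserving homeomorphism within $2^{-n-1}$ of the identity. Since $\K_{T_n}$ is an isometry, $\|(\K_{T_n}-z)f\|_\infty\ge\bigl|1-|z|\bigr|\,\|f\|_\infty$, and hence $\sigap(\K_{T_n})\subseteq\T$.

For $k\in\mathbb Z$ and $r\in\N$, the function
\[
 f(x)=\exp\bigl(2\pi ik\,(x\bmod 2^{n+r})/2^{n+r}\bigr)
\]
has norm $1$ and eigenvalue $\lambda=e^{2\pi ik/2^r}$. These eigenvalues are dense in $\T$, so for each $z\in\T$ the residual $\|(\K_{T_n}-z)f\|_\infty=|\lambda-z|$ can be made arbitrarily small. Finally, $\K_{\mathrm{id}}=I$ and $\max_{z\in\T}|z-1|=2$.
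\end{proof}

\section{Outlook And Further Directions}

The proof shows that the calibration theorem depends little on its setting. First, Lemma~\ref{lem:decode} holds with the same proof on $L^p(\X,\mu)$ for every $1\le p\le\infty$, and hence so does Theorem~\ref{thm:main}. Second, the lower bound uses only that each query depends on finitely many bits of $b$, so adding further queries of this kind leaves the heights unchanged.

The argument does rely on the input bits being freely and independently selectable. It does not classify the $L^\infty$ approximate point spectrum, a problem left open in \cite{Sor26a}.

\end{document}
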